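\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}_{L,P}}
\newcommand{\Bayes}{\mathcal{R}^{\ast}_{L,P}}
\newcommand{\freg}{f_{P,\lambda_0}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Necessary and Sufficient Conditions for Asymptotic Confidence Sets,
with Applications to Regularized Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
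For regularized kernel methods, asymptotic confidence sets for the minimizer
of the regularized risk need hardly any assumptions on the distribution. It
has been unclear which assumptions are needed for other targets, such as the
minimizer of the risk itself. The article answers this question for every
i.i.d.\ model and every parameter with values in a separable metric space.
Confidence sets which shrink and asymptotically keep their level at each fixed
distribution exist if and only if the model is a countable union of closed
sets on which the parameter is continuous. Here the topology is generated by
countably many power functions of tests. The main result is a duality theorem
for dominated Borel models: such confidence sets exist if and only if every
closed hypothesis on the parameter has a consistent test, and if and only if
every real Lipschitz functional of the parameter has confidence intervals.
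Tests for all points and intervals are not enough. No rate of convergence is
necessary, but every learning rate with an unknown constant yields confidence
sets with the same rate. In binary classification with a known input
distribution, the parameters which admit confidence sets are exactly the
piecewise continuous functions of the regularized minimizer.
\end{abstract}

\section{Introduction}

A regularized kernel method estimates a function by minimizing the sum of an
empirical risk and a penalty $\lambda\|f\|_H^2$ over a reproducing kernel
Hilbert space $H$. Hable \cite{hable} showed that these methods allow for
statistical inference in an essentially unrestricted model. Let $\freg$ be the
minimizer of the regularized risk and let $\psi:H\rightarrow\R^m$ be Hadamard
differentiable. For smooth losses and kernels, he constructs shrinking
ellipsoids $C_n$ such that
\begin{equation}\label{intro-pointwise}
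  \PP_P\big(\psi(\freg)\in C_n\big)\;\longrightarrow\;1-\alpha
\end{equation}
for every fixed $P$ which meets some integrability and non-degeneracy
conditions. The function of primary interest, however, is the minimizer
$f^\ast$ of the unregularized risk $\Risk$. Two obstacles to inference on
$f^\ast$ are named in \cite{hable}. The first is that confidence sets would
need a uniform rate of convergence, which the no-free-lunch theorem
\cite{devroye} excludes. The second is that the learning rates available on
restricted models,
\begin{equation}\label{intro-rate}
  \PP_P\Big(\Risk(\hat f_n)-\inf_f\Risk(f)\,\leq\,
  c_{P,\alpha}\,\varepsilon_n\Big)\;\geq\;1-\alpha\,,
\end{equation}
contain a constant which depends on the unknown $P$.

Since (\ref{intro-pointwise}) is a statement about each fixed $P$, the role of
uniform rates is not obvious. In fact, they are not needed. The no-free-lunch
theorem already holds for noise-free classification problems, and for these a
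hold-out sample provides shrinking error bounds. So the question remains what
exactly has to be assumed. This question is not confined to kernel methods:
Wald, bootstrap, and subsampling confidence sets are commonly justified in the
pointwise sense of (\ref{intro-pointwise}).

The present article gives the answer for an arbitrary model $\M$ and an
arbitrary parameter $\theta$. Shrinking asymptotic confidence sets exist if
and only if $\theta$ is \emph{piecewise continuous}, that is, continuous on
each of countably many closed sets which cover $\M$. Shrinking confidence sets
which are valid at every sample size exist if and only if one piece suffices
(Theorem \ref{thm-char}).

The main result, Theorem \ref{thm-duality}, is the pointwise asymptotic form
of the duality between tests and confidence sets. Inverting consistent tests
of all point hypotheses excludes each fixed false value eventually, but the
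resulting sets need not shrink. Even consistent tests of all interval
hypotheses on a real parameter do not imply that confidence intervals exist.
We show that, in dominated Borel models, confidence sets exist as soon as every
\emph{closed} hypothesis has a consistent test. No relation between the
uncountably many tests is assumed. For a parameter in a Hilbert space, it
follows that confidence intervals for each differentiable functional
separately, which is the type of result obtained in \cite{hable}, imply
confidence balls for the whole parameter.

Two further theorems address the obstacles mentioned above. For affine
parameters in models which are closed under countable mixtures, pointwise
validity does imply uniform validity (Theorem \ref{thm-mixtures}). And the best
constant in (\ref{intro-rate}) can be estimated consistently for every
learning algorithm with bounded loss, so that a learning rate yields
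confidence bounds of the same order (Theorem \ref{thm-rates}).

\bigskip

The existence of consistent estimators was characterized by Le Cam and
Schwartz \cite{lecam}, whose topology is used below. For consistent tests,
Dembo and Peres \cite{dembo} gave a criterion in terms of $F_\sigma$-sets; see
also \cite{cover,ermakov,genin}. Our construction of confidence sets uses their
idea of selecting the first closed set which is compatible with the data. For
confidence sets, non-existence results based on discontinuity go back to
\cite{bahadur}; see also \cite{donoho,pfanzagl,bertanha}. Passing from uniform
to pointwise impossibility by a category or diagonal argument is a known
device, see e.g.\ \cite{dembo,bull}. In \cite{kuchibhotla}, the existence of
non-trivial confidence intervals is shown to be equivalent to that of
asymptotically median unbiased estimators, but the intervals are not required
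to shrink. To our knowledge, neither a characterization of the parameters
which admit shrinking asymptotic confidence sets nor a duality theorem for them
has been available. For kernel methods, work after \cite{hable} treats the
bootstrap for $\freg$ \cite{christmann} and inference on $f^\ast$ under
smoothness conditions \cite{singh,tuo}; these conditions are sufficient ones.

Theorem \ref{thm-duality} is a statistical counterpart of a theorem of Jayne
and Rogers \cite{jayne}: a map from an analytic metric space to a metric space
is piecewise continuous if and only if preimages of closed sets are
$F_\sigma$. That theorem does not apply directly, as the topology of
\cite{lecam} need not be metrizable. We give a complete proof. Its
combinatorial part follows the approach of \cite{mottoros,kacena}, and the weak
compactness of the set of tests takes the place of the metric.

\bigskip

Section \ref{sec-setup} fixes the setting. Subsection \ref{subsec-theory}
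contains the characterizations and Subsection \ref{subsec-computation} the
constructions. Section \ref{sec-applications} applies them to regularized
kernel methods. The proofs are collected in the appendix.

\section{Confidence Sets and Regularized Kernel Methods}\label{sec-setup}

Let $\Z$ be a Polish space. A \emph{model} is a non-empty set $\M$ of Borel
probability measures on $\Z$. Under $\PP_P$, the observations $Z_1,Z_2,\dots$
are i.i.d.\ with distribution $P\in\M$, and $\mathbf{D}_n=(Z_1,\dots,Z_n)$. A
\emph{parameter} is any map $\theta$ from $\M$ to a separable metric space
$(\Theta,\rho)$.

A \emph{confidence set} is a closed ball
\[
  C_n\;=\;\{v\in\Theta\,|\;\rho(v,T_n)\leq r_n\}
\]
whose center $T_n$ and radius $r_n\in[0,\infty]$ are Borel functions of
$\mathbf{D}_n$ and, possibly, of an independent uniform random variable. Other
shapes are covered because a set is contained in the ball around any of its
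points whose radius is its diameter. The sequence $C_n$ \emph{shrinks} if
$r_n\rightarrow0$ in probability for every $P\in\M$. It has \emph{asymptotic
level} $1-\alpha$ if
\[
  \liminf_{n\rightarrow\infty}\PP_P\big(\theta(P)\in C_n\big)\;\geq\;1-\alpha
  \qquad\forall\,P\in\M\,,
\]
and \emph{finite-sample level} $1-\alpha$ if this probability is at least
$1-\alpha$ for all $n$ and $P$. We say that $\theta$ \emph{admits asymptotic
confidence sets} if there is a shrinking sequence with an asymptotic level
larger than $1/2$.

A \emph{test} is a Borel function $\varphi:\Z^n\rightarrow[0,1]$ for some $n$,
and its power function is $\beta_\varphi(P)=\int\varphi\,dP^n$. For a set $\T$
of tests, $\tau(\T)$ is the coarsest topology on $\M$ in which all
$\beta_\varphi$, $\varphi\in\T$, are continuous. If $\T$ consists of all tests
for all sample sizes, we write $\tau$. With
$\|P-Q\|_{\TV}=\sup_B|P(B)-Q(B)|$, every test on $\Z^n$ fulfills
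\begin{equation}\label{tv-bound}
  |\beta_\varphi(P)-\beta_\varphi(Q)|\;\leq\;n\|P-Q\|_{\TV}\,.
\end{equation}
Hence $\tau$ lies between the weak topology and the total variation topology.
A map on a topological space is \emph{piecewise continuous} if the space is a
countable union of closed sets such that the restriction of the map to each of
them is continuous.

For kernel methods, $\Z=\X\times\Y$ with $\X\subset\R^d$ compact and
$\Y\subset\R$ closed. Given a loss $L:\Y\times\R\rightarrow[0,\infty)$, the
risk of $f$ is $\Risk(f)=\int L(y,f(x))\,dP$, and $\Bayes$ is its infimum over
all measurable $f$. Let $k$ be a continuous kernel on $\X$ with reproducing
kernel Hilbert space $H$ and feature map $\Phi(x)=k(\cdot,x)$. We assume that
$k$ is universal, i.e., that $H$ is dense in $C(\X)$; the Gaussian kernel is an
example. For convex $L$ and $\lambda>0$, the unique minimizer of
$\Risk(f)+\lambda\|f\|_H^2$ is denoted by $f_{P,\lambda}$. The estimate is
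obtained by replacing $P$ with the empirical measure. See \cite{steinwart} for
background.

\section{Asymptotic Confidence Sets}

\subsection{Theory}\label{subsec-theory}

The first theorem needs no assumption on the model or the parameter.

\begin{theorem}\label{thm-char}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\theta$ admits asymptotic confidence sets.
\item[(b)] There are non-randomized confidence sets such that, for every
  $P\in\M$, almost surely $r_n\rightarrow0$ and $\theta(P)\in C_n$ for all but
  finitely many $n$.
\item[(c)] $\theta$ is piecewise continuous with respect to $\tau(\T)$ for
  some countable set $\T$ of tests.
\end{itemize}
Furthermore, shrinking confidence sets with finite-sample level $1-\alpha$
exist for some $\alpha\in(0,1/2)$, and then for every $\alpha\in(0,1)$, if and
only if $\theta$ is continuous with respect to $\tau(\T)$ for some countable
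$\T$.
\end{theorem}

By (b), every level can be attained once a level above $1/2$ can. This
threshold is sharp (Example 5). In dominated models, condition (c) can be
expressed without reference to a set $\T$:

\begin{proposition}\label{prop-topology}
Let $\M$ be dominated by a $\sigma$-finite measure $\mu$.
\begin{itemize}
\item[(i)] Condition (c) holds if and only if $\theta$ is piecewise
  $\tau$-continuous.
\item[(ii)] $P\in\M$ lies in the $\tau$-closure of $A\subset\M$ if and only
  if, for every $n$, the measure $P^n$ is a total variation limit of finite
  mixtures of the measures $Q^n$, $Q\in A$.
\item[(iii)] If $\mu$ is finite and every $P\in\M$ has a density in
  $L_2(\mu)$, then (c) holds if and only if $\theta$ is piecewise continuous
  with respect to weak convergence.
\end{itemize}
\end{proposition}

Part (ii) is the classical mixture criterion of Le Cam and Kraft \cite{kraft},
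so $\tau$-continuity can be checked with the usual tools for lower bounds.

\begin{assumption}\label{assumption}
The model $\M$ is dominated by a $\sigma$-finite measure $\mu$, and its
densities form a Borel subset or, more generally, an analytic subset of
$L_1(\mu)$.
\end{assumption}

Recall that a non-empty analytic set is a continuous image of $\N^{\N}$ and
that Borel subsets of Polish spaces are analytic \cite[\S\,14]{kechris}. For
$F\subset\Theta$, we call the hypothesis $\theta(P)\in F$ \emph{testable} if
there are tests $\varphi_n$ on $\Z^n$ such that, for every $P\in\M$,
\begin{equation}\label{def-testable}
  \limsup_{n\rightarrow\infty}\beta_{\varphi_n}(P)<1
  \;\text{ if }\theta(P)\in F\,,\qquad
  \lim_{n\rightarrow\infty}\beta_{\varphi_n}(P)=1
  \;\text{ if }\theta(P)\notin F\,.
\end{equation}
Every consistent test with a pointwise asymptotic level $\alpha<1$ qualifies.

\begin{theorem}\label{thm-duality}
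Under Assumption \ref{assumption}, each of the following statements is
equivalent to (a), (b), and (c).
\begin{itemize}
\item[(d)] For every Lipschitz function $\psi:\Theta\rightarrow\R$, the
  parameter $\psi\circ\theta$ admits asymptotic confidence sets.
\item[(e)] For every closed $F\subset\Theta$, the hypothesis $\theta(P)\in F$
  is testable.
\end{itemize}
If $\Theta$ is a Hilbert space, it suffices to require (d) for continuously
Fr\'echet differentiable Lipschitz functions.
\end{theorem}

That is, whenever confidence sets do not exist, a single real functional $\psi$
witnesses this: every consistent test of $\psi(\theta(P))=0$ rejects, at some
fixed null distribution, with a probability that tends to one along a
subsequence. Linear functionals are not enough in (d), and intervals are not
enough in (e); see Examples 4 and 5. For models as in Prop.\
\ref{prop-topology}(iii), the theorem could also be deduced from \cite{jayne}.
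Assumption \ref{assumption} requires no integrability of the densities and
covers, e.g., the model of all Lebesgue densities.

\medskip

The next theorem identifies a situation in which pointwise asymptotics gains
nothing over uniform validity.

\begin{theorem}\label{thm-mixtures}
Let $\M$ be closed under countable mixtures, let $\Theta$ be a normed space,
and let $\theta$ be affine. Let $C_n$ be shrinking confidence sets with
asymptotic level $1-\alpha$, and let $\alpha<\alpha'<1/2$.
\begin{itemize}
\item[(i)] There are $P_0\in\M$, $t\in(0,1]$, $n_0\in\N$, and confidence sets
  with finite-sample level $1-\alpha'$ whose radius under $P$ is, for
  $n\geq n_0$, distributed as $r_n/t$ under $(1-t)P_0+tP$. In particular,
  $\theta$ is $\tau$-continuous.
\item[(ii)] If $r_n=O_P(\varepsilon_n)$ for each $P\in\M$ and a fixed positive
  sequence $\varepsilon_n$, there are estimators $T_n'$ and a constant $c$ such
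  that, for all large $n$,
  \[
    \sup_{P\in\M}\PP_P\big(\|T_n'-\theta(P)\|>c\,\varepsilon_n\big)
    \;\leq\;\alpha'\,.
  \]
\end{itemize}
\end{theorem}

In such models, minimax lower bounds therefore apply to pointwise asymptotic
confidence sets, too.

In the examples below, confidence intervals fail at every positive level. To
see this, let $\theta$ be real-valued and $G\subset\M$. We call $v\in\R$ a
\emph{cluster value} of $G$ at $P$ if every $\tau$-neighborhood of $P$ contains
elements $Q\in G$ with $\theta(Q)$ arbitrarily close to $v$.

\begin{proposition}\label{prop-baire}
Let $\M$ carry a completely metrizable topology which is at least as fine as
the total variation topology and in which $\theta:\M\rightarrow\R$ is
continuous. Assume that each non-empty open set $G$ of this topology has
infinitely many cluster values at some $P\in G$. Then, for every shrinking
sequence $C_n$,
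\[
  \liminf_{n\rightarrow\infty}\PP_P\big(\theta(P)\in C_n\big)\;=\;0
\]
for all $P$ in a dense $G_\delta$-subset of $\M$.
\end{proposition}

\subsection{Construction of Asymptotic Confidence Sets}
\label{subsec-computation}

The sets in Theorem \ref{thm-char}(b) are obtained as follows. Let
$\T=\{\varphi_1,\varphi_2,\dots\}$, where $\varphi_i$ uses $m_i$ observations,
and let $\M_1,\M_2,\dots$ be the closed pieces in (c). Choose integers
$0\leq I_n\leq n$ with $I_n\rightarrow\infty$ and $m_i\leq\sqrt n$ for
$i\leq I_n$. Let $\hat\beta_{n,i}$ be the average of $\varphi_i$ over
$\lfloor\sqrt n\rfloor$ disjoint blocks of $\mathbf{D}_n$, rounded down to a
multiple of $1/n$. Fix $\alpha\in(0,1)$ and put
\begin{equation}\label{def-N}
\begin{split}
  \delta_n&:=\frac1n+\sqrt{\frac{\log(2n^3/\alpha)}{2\lfloor\sqrt n\rfloor}}\,,\\
  \mathcal{N}_n&:=\big\{Q\in\M\,\big|\;
  |\beta_{\varphi_i}(Q)-\hat\beta_{n,i}|\leq\delta_n\;\;\forall\,i\leq I_n\big\}.
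\end{split}
\end{equation}
Let $J_n$ be the first index $j$ such that $\M_j$ meets $\mathcal{N}_n$. Let
$T_n$ be a point of $\theta(\M_{J_n}\cap\mathcal{N}_n)$ and let $r_n$ be the
diameter of this set. If $\mathcal{N}_n$ is empty, take any fixed $T_n$ and
$r_n=\infty$. For given $n$, the vector of the $\hat\beta_{n,i}$ takes only
finitely many values, so $T_n$ and $r_n$ are measurable when chosen as
functions of this vector.

\medskip

If a learning rate is known, there is a more direct construction which does
not need the pieces. Let $S_m$ be a measurable estimator based on $m$
observations. Its error $e_P$ is one of the following:
\begin{itemize}
\item[(A)] $S_m$ takes its values in $\Theta$ and $e_P(v)=\rho(v,\theta(P))$.
\item[(B)] $S_m$ is a learning algorithm, the losses of all its predictors are
  bounded by a common constant, and $e_P(f)=\Risk(f)-\Bayes$.
\end{itemize}
Case (B) covers the classification loss as well as clipped predictors with
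bounded outputs. Let $\varepsilon_m$ be positive and decrease to $0$, and assume
that $e_P(S_m)=O_P(\varepsilon_m)$ for every $P\in\M$. The best constant in
(\ref{intro-rate}) is then finite and equal to
\[
  c_{P,\alpha}\;:=\;\min\big\{c\geq0\,\big|\;
  \PP_P\big(e_P(S_m)\leq c\,\varepsilon_m\big)\geq1-\alpha
  \;\;\forall\,m\in\N\big\}\,.
\]

For $n\geq4$, put $N=\lfloor n/2\rfloor$ and let $\hat S$ be $S_N$ applied to the
first $N$ observations. In case (A), put $\hat e(v)=\rho(v,\hat S)$. In case
(B), let $\hat e(f)$ be the average loss of $f$ minus that of $\hat S$ on the
remaining observations. Choose integers $1\leq M_n\leq\sqrt n$ which tend to
infinity so slowly that
\begin{equation}\label{def-M}
  (\varepsilon_N+n^{-1/3})/\varepsilon_{M_n}\;\longrightarrow\;0\,.
\end{equation}
For every $m\leq M_n$, apply $S_m$ to $B_m=\lfloor N/m\rfloor$ disjoint blocks
of the first $N$ observations, with results $S_m^{(1)},\dots,S_m^{(B_m)}$. Let
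$\hat c_n$ be the smallest $c\geq0$ such that
\[
  \frac{1}{B_m}\,\#\big\{b\,\big|\;\hat e(S_m^{(b)})\leq c\,\varepsilon_m\big\}
  \;\geq\;1-\alpha-n^{-1/5}\qquad\forall\,m\leq M_n\,.
\]

\begin{theorem}\label{thm-rates}
In both cases, $\hat c_n\rightarrow c_{P,\alpha}$ in probability for every
$P\in\M$. Hence, for every $\eta>0$ and $P\in\M$,
\[
  \liminf_{n\rightarrow\infty}
  \PP_P\big(e_P(S_n)\leq(\hat c_n+\eta)\,\varepsilon_n\big)\;\geq\;1-\alpha\,.
\]
\end{theorem}

This is a variant of subsampling \cite{politis}. Subsampling assumes that the
normalized error has a limit distribution, which a learning rate does not
provide. Using all block sizes up to $M_n$ removes the need for one.

\section{Applications}\label{sec-applications}

\textit{The regularized minimizer.} Targets of the form $\psi(\freg)$ may look
like a narrow class. In binary classification, they exhaust what is possible
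once differentiability of $\psi$ is relaxed to piecewise continuity. Let
$P_\X$ be the input distribution and $m_P=\int\Phi\,dP_\X\in H$ its kernel mean.

\begin{corollary}\label{cor-regularized}
Let $\Y=\{-1,+1\}$. Let $L$ be convex and continuously differentiable in its
second argument with $L'(1,t)\neq L'(-1,t)$ for all $t$, e.g., the
least-squares or the logistic loss. Assume that all $P_\X$, $P\in\M$, have
square-integrable densities with respect to one finite measure. Fix any
$\lambda_0>0$. Then a parameter $\theta$ admits asymptotic confidence sets if
and only if
\[
  \theta(P)\;=\;\psi(\freg,m_P)\qquad\forall\,P\in\M
\]
for a piecewise continuous map $\psi$ on
$\{(\freg,m_P)\,|\,P\in\M\}\subset H\times H$. If $P_\X$ is known, $m_P$ can be
omitted.
\end{corollary}

\textit{The unregularized minimizer.} Let $L$ be the least-squares loss with
$\Y\subset[-1,1]$, or the hinge loss with $\Y=\{-1,+1\}$. An \emph{error bound
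of level} $1-\alpha$ for a learning algorithm $S_n$ is a sequence of statistics
$U_n\geq0$ such that, for every $P\in\M$, $U_n\rightarrow0$ in probability and
\[
  \liminf_{n\rightarrow\infty}\PP_P\big(\Risk(S_n)-\Bayes\leq U_n\big)
  \;\geq\;1-\alpha\,.
\]
For the least-squares loss, the event says that $f^\ast$ lies in the
$L_2(P_\X)$-ball of radius $\sqrt{U_n}$ around $S_n$. Let $\hat f_n$ be the
kernel estimate computed from the first half of the data with
$\lambda_n=n^{-1/5}$ and clipped to $[-1,1]$. It is universally
risk-consistent, i.e., $\Risk(\hat f_n)\rightarrow\Bayes$ in probability for
every $P$; see \cite[Chapters 6 and 9]{steinwart}.

\begin{corollary}\label{cor-unregularized}
For every model $\M$, dominated or not, the following are equivalent.
\begin{itemize}
\item[(i)] Some learning algorithm has an error bound of a level above $1/2$.
\item[(ii)] The kernel estimate $\hat f_n$ has an error bound of level $1$.
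\item[(iii)] The map $P\mapsto\Bayes$ fulfills condition (c) of Theorem
  \ref{thm-char}.
\end{itemize}
\end{corollary}

Thus the necessary and sufficient assumption concerns one real number, the
infimal risk, and it need not restrict the smoothness of $f^\ast$. For the
model of all noise-free classification problems, $\Bayes=0$ and (iii) is
trivial. On this model, there is no uniform rate, and the expected error of any
algorithm can decay arbitrarily slowly \cite[Theorems 7.1 and 7.2]{dgl}.

\medskip

\textit{The functionals.} We now turn to the functionals considered in
\cite[\S\,4]{hable}, with $f^\ast$ in place of $\freg$. In Examples 1--4, let
$\X=[0,1]$, $\Y=\{-1,+1\}$, and let $L$ be the least-squares loss, so that
$f^\ast(x)=\mathbb{E}(Y|X=x)$. Unless stated otherwise, $P_\X$ is uniform, and
a model is identified with its set of regression functions. For uniformly
bounded densities, $\tau$ is the weak topology of $L_2$; see the proof of
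Prop.\ \ref{prop-topology}(iii). The Rademacher functions are denoted by $w_j$.
They have mean zero, take the values $\pm1$, and converge weakly to $0$.

\medskip

\textbf{Example 1}: Confidence balls in $L_2$

Consider all $f$ with $|f|\leq1$, with the $L_2$-metric, and $\theta=\|f\|_2$.
Every non-empty open set $G$ contains an $f$ with $\|f\|_\infty<1$. For small
$a$, it also contains all $f+aw_j$. These converge to $f$ in $\tau$, and their
norms converge to $(\|f\|_2^2+a^2)^{1/2}$. By Prop.\ \ref{prop-baire}, there
are no shrinking confidence intervals of any positive asymptotic level for
$\|f^\ast\|_2$, and hence no such balls for $f^\ast$. The conclusion drawn in
\cite{hable} for the unrestricted model is therefore correct.

If the model is a closed convex subset of $L_2$, confidence balls for $f^\ast$
exist if and only if it is compact. Indeed, such a model is $\tau$-compact and
closed under countable mixtures. If confidence balls exist, the identity is
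continuous from $\tau$ to the norm by Theorem \ref{thm-mixtures}, so the model
is norm compact. Conversely, both topologies agree on a norm compact set.
\hfill$\Box$

\medskip

\textbf{Example 2}: Values, gradients, and bands

Consider the open unit ball of $C[0,1]$ and $\theta=f(x_0)$. Let $0\leq b_j\leq1$
be continuous with $b_j(x_0)=1$ and supports which shrink to $x_0$. The
sequences $f+ab_j$ show that $f(x_0)+a$ is a cluster value for all small $a$.
So Prop.\ \ref{prop-baire} applies, and continuity of $f^\ast$ does not allow
for inference on $f^\ast(x_0)$. The same holds for the derivative at $x_0$ in
$C^1[0,1]$; take $b_j$ bounded in $C^1$ with $b_j'(x_0)=1$ and
$\|b_j\|_\infty\rightarrow0$.

In contrast, H\"older continuity with unknown exponent and unknown constant
allows for simultaneous confidence bands. This model is the union of the sets
$\{|f|\leq1,\ |f(x)-f(x')|\leq j|x-x'|^{1/j}\ \forall\,x,x'\}$. Each of them is
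compact in $C[0,1]$. Hence it is $\tau$-closed, and $\tau$ agrees on it with
uniform convergence.
\hfill$\Box$

\medskip

\textbf{Example 3}: Integrals

Let $P_\X$ have a density $p$ with $1/2\leq p\leq2$ and let
$\theta=\int_0^1f^\ast dx$. If $p$ is known, $\theta$ is the mean of the bounded
variable $Y/p(X)$. If $p$ is unknown, write $g=pf^\ast$. The model is a closed
set of pairs $(p,g)$ in $L_2\times L_2$, and $\theta=\int g/p\,dx$ is
continuous. Every non-empty open set contains a pair for which the constraints
$1/2\leq p\leq2$ and $|g|\leq p$ hold with a positive margin. For small $a$ and
$b$, it then contains the pairs $(p+aw_j,g+bw_j)$, along which
\[
  \theta\;\longrightarrow\;
  \frac12\int\Big(\frac{g+b}{p+a}+\frac{g-b}{p-a}\Big)dx
  \;=\;\int\frac{gp-ab}{p^2-a^2}\,dx\,.
\]
For fixed $a\neq0$, this is injective in $b$. Hence Prop.\ \ref{prop-baire}
excludes every positive level. This is a pointwise form of the phenomenon
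described by Robins and Ritov \cite{robins}.
\hfill$\Box$

\medskip

\textbf{Example 4}: Inner products and the $H$-norm

Consider the open subset $\{f\in H\,|\,\|f\|_\infty<1\}$ of $H$. The sets
$\{\|f\|_H\leq j,\ \|f\|_\infty\leq1\}$ are weakly compact in $H$, and weak
convergence on them implies uniform convergence. Hence they are $\tau$-closed,
and the weak topology of $H$, the uniform topology, and $\tau$ agree on them.
It follows that there are confidence bands for $f^\ast$ and confidence
intervals for every $\langle f^\ast,h\rangle_H$. On the other hand, let $(h_j)$
be orthonormal in $H$. The sequences $f+ah_j$ provide the cluster values
$(\|f\|_H^2+a^2)^{1/2}$ of the norm. So neither $\|f^\ast\|_H$ nor $f^\ast$, as an
element of $H$, has shrinking confidence sets of a positive level. In
particular, linear functionals do not suffice in Theorem \ref{thm-duality}(d).
\hfill$\Box$

\medskip

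\textbf{Example 5}: Sharpness of the conditions

This example is modeled on \cite{cover}. Let the observations be Bernoulli
variables with mean $p\in[0,1]$, so that $\tau$ is the usual topology. Let
$(q_j)$ enumerate the rationals in $[0,1]$ and put
$\theta(p)=\sum_j2^{-j}\operatorname{sign}(p-q_j)$. As $\theta$ is increasing,
the preimage of an interval is an interval. The indicator of an interval is
piecewise continuous. By Theorem \ref{thm-char}(b), every point or interval
hypothesis on $\theta$ therefore has tests whose error probabilities tend to
zero. However, in any countable closed cover of $[0,1]$, one set contains an
open interval by Baire's theorem, and $\theta$ jumps there. So $\theta$ does not
admit asymptotic confidence sets.

For the same reason, the indicator of the rationals does not admit them.
Guessing its value by a fair coin has radius $0$ and level exactly $1/2$.
\hfill$\Box$

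\section{Conclusions}

Piecewise continuity is necessary and sufficient for shrinking asymptotic
confidence sets, and continuity plays the same role for finite-sample validity.
In dominated Borel models, the existence of confidence sets is decided by tests
of closed hypotheses, or by one real functional at a time. For kernel methods,
this determines the models on which inference on the unregularized minimizer is
possible. It also shows that, for classification with a known input
distribution, every feasible target is a piecewise continuous function of the
regularized minimizer.

Two limitations should be noted. First, as in (\ref{intro-pointwise}), the
sample size from which the coverage is close to its nominal value depends on
$P$. The constructions of Subsection \ref{subsec-computation} establish what is
possible and have not been tuned for small samples. Secondly, the proof of
Theorem \ref{thm-duality} uses domination, whereas Theorems \ref{thm-char},
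\ref{thm-mixtures}, and \ref{thm-rates} do not. Whether the duality extends to
all undominated Borel models is left open.

\section{Appendix: Proofs}

\begin{lemma}\label{lemma-closure}
Let $C_n$ be shrinking confidence sets with an asymptotic level above $1/2$ and
put
\[
  \mathcal{A}_j:=\big\{P\in\M\,\big|\;
  \PP_P(\theta(P)\in C_n)\geq\tfrac12\;\;\forall\,n\geq j\big\}\,.
\]
There is a countable set $\T$ of tests such that, in the topology $\tau(\T)$,
the restriction of $\theta$ to the closure of each $\mathcal{A}_j$ is
continuous.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma-closure}]
Let $(v_i)$ be dense in $\Theta$. For $n,i\in\N$ and rational $q>0$, consider
the event $E_{n,i,q}=\{\rho(T_n,v_i)+r_n<q\}$. Its conditional probability given
$\mathbf{D}_n$ is a test. Let $\T$ be the set of these tests.

Fix $j$ and $q$. For $P\in\M$, choose $i$ with $\rho(\theta(P),v_i)<q/2$. The
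event $E_{n,i,q}$ occurs if $\theta(P)\in C_n$ and $r_n<q/4$. Hence there is an
$n\geq j$ such that the open set
\[
  V_P:=\{Q\in\M\,|\;\PP_Q(E_{n,i,q})>1/2\}
\]
contains $P$. For $Q\in V_P\cap\mathcal{A}_j$, the events $E_{n,i,q}$ and
$\{\theta(Q)\in C_n\}$ intersect, so that $\rho(\theta(Q),v_i)<q$. Thus
\begin{equation}\label{near}
  \rho(\theta(Q),\theta(P))<2q\qquad\forall\,Q\in V_P\cap\mathcal{A}_j\,.
\end{equation}
If $P'\in V_P$ lies in the closure of $\mathcal{A}_j$, there is a
$Q\in V_P\cap V_{P'}\cap\mathcal{A}_j$. Applying (\ref{near}) to $P$ and to $P'$
gives $\rho(\theta(P'),\theta(P))<4q$. As $q$ is arbitrary, the assertion
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-char}]
Clearly (b) implies (a). Under (a), the sets $\mathcal{A}_j$ cover $\M$, so Lemma
\ref{lemma-closure} gives (c). If the finite-sample level exceeds $1/2$, then
$\mathcal{A}_1=\M$ and $\theta$ is continuous.

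Assume (c) and use the construction (\ref{def-N}). By Hoeffding's inequality,
\[
  \PP_P(P\notin\mathcal{N}_n)\;\leq\;
  2I_n\exp\big(-2\lfloor\sqrt n\rfloor(\delta_n-1/n)^2\big)
  \;\leq\;\alpha/n^2\,.
\]
By the Borel--Cantelli lemma, almost surely $P\in\mathcal{N}_n$ for all large
$n$. For such $n$, every $Q\in\mathcal{N}_n$ fulfills
$|\beta_{\varphi_i}(Q)-\beta_{\varphi_i}(P)|\leq2\delta_n$ for $i\leq I_n$. Since
$\delta_n\rightarrow0$ and $I_n\rightarrow\infty$, the set $\mathcal{N}_n$ is
eventually contained in any given $\tau(\T)$-neighborhood of $P$. Let $j$ be
the first index with $P\in\M_j$. As $\M_1\cup\dots\cup\M_{j-1}$ is closed, we
have $J_n=j$ and $\theta(P)\in C_n$ for all large $n$. Continuity of $\theta$ on
$\M_j$ gives $r_n\rightarrow0$. This proves (b).

If $\theta$ is continuous, take $\M_1=\M$. Then $P\in\mathcal{N}_n$ implies
$\theta(P)\in C_n$ for every $n$, so the finite-sample level is $1-\alpha$.
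\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop-topology}]
Since $L_1(\mu)$ is separable, $\M$ is separable in total variation. By
(\ref{tv-bound}), $\tau$-open sets are open in total variation. Therefore:
\begin{equation}\label{lindeloef}
  \text{Every union of $\tau$-open sets is the union of countably many of them.}
\end{equation}

(i) As $\tau(\T)\subset\tau$, condition (c) implies piecewise
$\tau$-continuity. Conversely, piecewise $\tau$-continuity is witnessed by
countably many $\tau$-open sets: the complements of the pieces $\M_j$ and, for
every $j$ and every $U$ in a countable base of $\Theta$, an open set whose trace
on $\M_j$ is $\theta^{-1}(U)\cap\M_j$. By (\ref{lindeloef}), each of them is a
countable union of basic open sets, and a basic open set involves only finitely
many tests. Let $\T$ consist of all these tests.

(ii) If $P^n$ is not in the closed convex hull of $\{Q^n\,|\,Q\in A\}$ in
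$L_1(\mu^n)$, the Hahn--Banach theorem gives a test with
$\beta_\varphi(P)>\sup_{Q\in A}\beta_\varphi(Q)$. So $P$ is not in the
$\tau$-closure of $A$. Conversely, if $P$ is not in this closure, there are
finitely many tests $\varphi_i$ such that
$h(Q)=\sum_i(\beta_{\varphi_i}(Q)-\beta_{\varphi_i}(P))^2$ is bounded away from
$0$ on $A$. Products of power functions are power functions, so
$h(Q)=\int u\,dQ^n$ for some $n$ and a bounded Borel function $u$. Since
$h(P)=0$, the function $u$ separates $P^n$ from the convex hull.

(iii) Let $K_j$ be the set of all $P\in\M$ whose density has $L_2(\mu)$-norm at
most $j$. This norm is the supremum of $\int u\,dP$ over the bounded continuous
$u$ with $\|u\|_{L_2(\mu)}\leq1$. Hence $K_j$ is weakly closed. If a sequence
converges weakly in $K_j$, its densities converge weakly in $L_2(\mu)$. Their
$n$-fold tensor powers then converge weakly in $L_2(\mu^n)$, because they are
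bounded and product functions span a dense subspace. Tests belong to
$L_2(\mu^n)$, so the sequence converges in $\tau$. As the weak topology is
metrizable, it agrees with $\tau$ on $K_j$. Intersecting $\tau$-closed pieces
with the sets $K_j$ therefore gives weakly closed pieces on which $\theta$ is
weakly continuous. The converse holds because $\tau$ is finer than the weak
topology.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-duality}]
If (c) holds for $\theta$, it holds for $\psi\circ\theta$, which gives (d).

Assume (d) and let $F$ be closed and, without loss of generality, different
from $\emptyset$ and $\Theta$. It is the zero set of the Lipschitz function
$\psi=\rho(\cdot,F)$. In a Hilbert space, write $\Theta\setminus F$ as a
countable union of open balls with centers $v_j$ and radii $a_j\leq1$, and use
\[
  \psi(v)=\sum_j2^{-j}\big(a_j^2-\|v-v_j\|^2\big)_+^2
\]
instead. This function has zero set $F$ and a continuous derivative of norm at
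most $4$. Take intervals for $\psi\circ\theta$ as in Theorem \ref{thm-char}(b)
and reject if they do not contain $0$. Both error probabilities tend to zero,
which gives (e).

Now assume (e). By Prop.\ \ref{prop-topology}(i), it remains to show that
$\theta$ is piecewise $\tau$-continuous. In the rest of the proof, topological
notions in $\M$ refer to $\tau$ unless stated otherwise. For tests as in
(\ref{def-testable}),
\[
  \theta^{-1}(F)\;=\;\bigcup_{j}\bigcap_{n\geq j}
  \{P\,|\;\beta_{\varphi_n}(P)\leq1-1/j\}\,.
\]
Open subsets of $\Theta$ are countable unions of closed sets. Hence, for every
closed or open $S\subset\Theta$,
\begin{equation}\label{f-sigma}
  \theta^{-1}(S)\ \text{ is a countable union of closed sets.}
\end{equation}

Call $A\subset\M$ \emph{small} if it can be covered by countably many closed
sets on each of which $\theta$ is continuous, and \emph{large} otherwise.
Subsets and countable unions of small sets are small. We suppose that $\M$ is
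large and construct a closed hypothesis which is not testable.

Call $P\in\M$ a \emph{condensation point} of $A$ if $A\cap V$ is large for every
open $V\ni P$. The set $A^\ast$ of these points is closed, and
$A\setminus A^\ast$ is small by (\ref{lindeloef}). So $A^\ast$ is large whenever
$A$ is. For $W\subset\Theta$, write
\[
  A[W]\;:=\;\{Q\in A\,|\;\theta(Q)\notin W\}\,,
\]
and note that $A[W][U]=A[W\cup U]$. Call $P$ a \emph{jump point} of $A$ if it is
a condensation point of $A[U]$ for some open $U\ni\theta(P)$. This property is
kept if $U$ is decreased.

\smallskip

\emph{Step 1. If $A$ is large, $\theta$ takes infinitely many values on the jump
points of $A$.}

First we show that a jump point exists. Since $A^\ast$ is closed and large, the
restriction of $\theta$ to $A^\ast$ is discontinuous at some $P\in A^\ast$. So
there is an $\epsilon>0$ such that every neighborhood of $P$ contains a
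$Q\in A^\ast$ with $\rho(\theta(Q),\theta(P))>2\epsilon$. Let $U_Q$ be the open
ball of radius $\epsilon$ around $\theta(Q)$. If there were no jump point, every
$Q\in\M$ would have an open neighborhood $V_Q$ such that $A[U_Q]\cap V_Q$ is
small. Choose $Q\in A^\ast\cap V_P$ with $\rho(\theta(Q),\theta(P))>2\epsilon$.
Then $U_P\cap U_Q=\emptyset$, so $A=A[U_P]\cup A[U_Q]$ and $A\cap V_P\cap V_Q$ is
small. This contradicts $Q\in A^\ast$.

Now let $S\subset\Theta$ be finite. By (\ref{f-sigma}), the preimage of a point
is small, and so is $\theta^{-1}(S)$. By (\ref{f-sigma}) again, there is a closed
$C\subset\theta^{-1}(\Theta\setminus S)$ such that $A\cap C$ is large. A jump
point of $A\cap C$ is a jump point of $A$. It lies in $C$, so its value is not in
$S$.

\smallskip

\emph{Step 2. Let $P$ be a condensation point of $A$. With at most one exception,
every $v\in\Theta$ has the property that $P$ is a condensation point of $A[U]$
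for all sufficiently small open $U\ni v$.}

Two different points of $\Theta$ have disjoint open neighborhoods $U$ and $U'$.
Since $A=A[U]\cup A[U']$, the point $P$ is a condensation point of one of these
two sets. This remains true if the neighborhood is decreased. So the two points
cannot both be exceptional.

\smallskip

\emph{Step 3. Let $n\in\N$, let $P$ be a condensation point of $A$, and let $A$
be the union of countably many sets $B_i$ of total variation diameter at most
$n^{-2}$. Then one can select finitely many large $B_i$ such that, for every
test $\varphi$ on $\Z^n$, at least one selected set fulfills}
\begin{equation}\label{batch}
  \beta_\varphi(Q)\;\geq\;\beta_\varphi(P)-3/n
  \qquad\forall\,Q\in\overline{B_i}\,.
\end{equation}

Pick a $Q_i$ in each large $B_i$. For a given $\varphi$, the open set
$\{Q\,|\,\beta_\varphi(Q)>\beta_\varphi(P)-1/n\}$ has a large intersection with
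$A$ and therefore meets a large $B_i$. By (\ref{tv-bound}), $\varphi$ then belongs
to
\[
  O_i\;:=\;\{\varphi\,|\;\beta_\varphi(Q_i)>\beta_\varphi(P)-2/n\}\,.
\]
The tests on $\Z^n$ form a weak$^\ast$ compact subset of $L_\infty(\mu^n)$. The
sets $O_i$ are weak$^\ast$ open because $Q_i^n$ and $P^n$ have $\mu^n$-densities.
Select a finite subcover. For $\varphi\in O_i$, the inequality in (\ref{batch})
holds on $B_i$ by (\ref{tv-bound}), and it extends to the closure by continuity
of $\beta_\varphi$.

\smallskip

\emph{Step 4. Construction of the hypothesis.}

By Assumption \ref{assumption}, there is a surjection $g:\N^{\N}\rightarrow\M$
which is continuous in total variation. For a finite sequence $s$, let $G_s$ be
the image under $g$ of the set of all infinite extensions of $s$. Then
$G_\emptyset=\M$ and $G_s=\bigcup_iG_{si}$.

We construct an increasing sequence of finite trees and open sets
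$W_0\subset W_1\subset\dots\subset\Theta$. Each node carries a triple $(A,P,s)$
with $A\subset G_s$. At the end of stage $n$, every node fulfills, for $W=W_n$,
\begin{equation}\label{invariant}
  P\text{ is a condensation point of }A[W]\,,
\end{equation}
and also $\theta(P)\in W_n$. At stage $0$, take a jump point $P$ of $\M$ and a
corresponding open set $W_0\ni\theta(P)$. The root is $(\M,P,\emptyset)$.

At stage $n\geq1$, consider each existing node $(A,P,s)$. Write $A[W_{n-1}]$ as a
countable union of sets $B$ with the following properties:
\begin{itemize}
\item[(1)] $B$ has total variation diameter at most $n^{-2}$;
\item[(2)] $B\subset G_{si}$ for some $i$;
\item[(3)] $\theta$ takes no value in $W_{n-1}$ on $\overline{B}$.
\end{itemize}
This is possible by separability of $\M$ in total variation, by $A\subset G_s$,
and by (\ref{f-sigma}) applied to $\Theta\setminus W_{n-1}$. By
(\ref{invariant}), Step 3 applies and selects finitely many large sets $B$. For
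each of them, attach a child $(B,P',si)$ to the node, where $P'$ is a provisional
condensation point of $B$. As $B=B[W_{n-1}]$, condition (\ref{invariant}) holds
with $W=W_{n-1}$ for all old and new nodes.

Next, go through the finitely many new nodes one at a time, enlarging $W$ as
follows. For the current node, $B[W]$ is large by (\ref{invariant}). Applying
Step 2 to the pair $(A[W],P)$ of every node of the tree gives finitely many
exceptional values. By Step 1, $B[W]$ has a jump point $P''$ such that
$\theta(P'')$ is none of them. For a sufficiently small open $U\ni\theta(P'')$,
the point $P''$ is a condensation point of $B[W\cup U]$, and (\ref{invariant})
holds with $W\cup U$ for every other node. Replace $P'$ by $P''$ and $W$ by
$W\cup U$. When all new nodes have been treated, put $W_n=W$. This completes
stage $n$.

Every node receives children at each stage after its creation, and its triple
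does not change at these stages. Put $F=\Theta\setminus\bigcup_nW_n$. This set
is closed, and $\theta(P)\notin F$ for the point $P$ of every node.

\smallskip

\emph{Step 5. The hypothesis $\theta(P)\in F$ is not testable.}

Let $\varphi_n$ fulfill (\ref{def-testable}). We choose a branch
$(A_\ell,P_\ell,s_\ell)$, $\ell\geq0$, whose node $\ell$ was created at stage
$n_\ell$, starting with the root and $n_0=0$. Since $\theta(P_{\ell-1})\notin F$,
there is an $n_\ell>n_{\ell-1}$ with
$\beta_{\varphi_{n_\ell}}(P_{\ell-1})\geq1-1/\ell$. By (\ref{batch}), node
$\ell-1$ has a child created at stage $n_\ell$ such that
\begin{equation}\label{branch}
  \beta_{\varphi_{n_\ell}}(Q)\;\geq\;1-\frac1\ell-\frac3{n_\ell}
  \qquad\forall\,Q\in\overline{A_\ell}\,.
\end{equation}
Take this child as node $\ell$.

The sequences $s_\ell$ are the initial segments of some $\sigma\in\N^{\N}$. Put
$P_\infty=g(\sigma)\in\M$. Any choice of $Q_\ell\in A_\ell\subset G_{s_\ell}$
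converges to $P_\infty$ in total variation and hence in $\tau$. The sets $A_\ell$
are non-empty and decreasing, so $P_\infty\in\overline{A_\ell}$ for every $\ell$.
By property (3), $\theta(P_\infty)\notin W_{n_\ell-1}$ for every $\ell\geq1$, that
is, $\theta(P_\infty)\in F$. But (\ref{branch}) gives
$\limsup_n\beta_{\varphi_n}(P_\infty)=1$, contrary to (\ref{def-testable}).

This contradicts (e). Hence $\M$ is small, i.e., $\theta$ is piecewise
$\tau$-continuous.
\end{proof}

The next two proofs use the following observation. Let
$\|Q_i-P\|_{\TV}\rightarrow0$ and $\theta(Q_i)\rightarrow\theta(P)$. Since $C_n$ is
closed, (\ref{tv-bound}) and Fatou's lemma imply that, for fixed $n$ and
$a\in[0,\infty]$,
\begin{equation}\label{usc}
  \limsup_{i\rightarrow\infty}\PP_{Q_i}\big(\theta(Q_i)\in C_n,\,r_n\leq a\big)
  \;\leq\;\PP_P\big(\theta(P)\in C_n,\,r_n\leq a\big)\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-mixtures}]
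Put $a_{j,n}=\infty$ for (i) and $a_{j,n}=j\varepsilon_n$ for (ii). In both cases,
the sets
\[
  \mathcal{B}_j:=\big\{P\in\M\,\big|\;
  \PP_P(\theta(P)\in C_n,\,r_n\leq a_{j,n})\geq1-\alpha'\;\;\forall\,n\geq j\big\}
\]
cover $\M$. Let $Q_i\in\mathcal{B}_j$ converge to $P\in\M$ in total variation. As
$\mathcal{B}_j\subset\mathcal{A}_j$, Lemma \ref{lemma-closure} gives
$\theta(Q_i)\rightarrow\theta(P)$, and (\ref{usc}) gives $P\in\mathcal{B}_j$. So
$\mathcal{B}_j$ is closed in $\M$ with respect to total variation.

We claim that some $\mathcal{B}_j$ contains a set of the form $(1-t)P_0+t\M$ with
$P_0\in\M$ and $t\in(0,1]$. Suppose not. We choose $P_1,P_2,\ldots\in\M$ and
$t_0=1$, $0<t_j\leq t_{j-1}/2$, such that
\[
  \mathcal{C}_j\;:=\;\sum_{i\leq j}(t_{i-1}-t_i)P_i\,+\,t_j\M
\]
is disjoint from $\mathcal{B}_j$ for every $j\geq1$. The set $\mathcal{C}_{j-1}$
has the form in the claim. Hence there is a $P_j\in\M$ with
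\[
  Q\;:=\;\sum_{i<j}(t_{i-1}-t_i)P_i+t_{j-1}P_j\;\notin\;\mathcal{B}_j\,.
\]
All elements of $\mathcal{C}_j$ are within total variation distance $t_j$ of $Q$,
so a sufficiently small $t_j$ will do. As $\M$ is closed under countable
mixtures, $\sum_i(t_{i-1}-t_i)P_i$ belongs to $\M$ and to every $\mathcal{C}_j$.
Thus it belongs to no $\mathcal{B}_j$, a contradiction.

Take $j$, $P_0$, and $t$ from the claim and let $n\geq j$. Independently replace
each observation, with probability $1-t$, by a draw from $P_0$. This gives an
i.i.d.\ sample from $(1-t)P_0+tP\in\mathcal{B}_j$. Compute $T_n$ and $r_n$ from it
and put
\[
  T_n'=\big(T_n-(1-t)\theta(P_0)\big)/t\,,\qquad r_n'=r_n/t\,.
\]
For $n<j$, put $r_n'=\infty$. Since $\theta$ is affine, the event
$\|T_n'-\theta(P)\|\leq r_n'\leq a_{j,n}/t$ has probability at least $1-\alpha'$
for all $P\in\M$ and $n\geq j$. This proves (i) and (ii); continuity of $\theta$
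follows from Theorem \ref{thm-char}.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop-baire}]
By (\ref{usc}), the sets
$\mathcal{B}_j=\{P\,|\,\PP_P(\theta(P)\in C_n)\geq1/j\ \forall\,n\geq j\}$ are closed
in the given topology. By Baire's theorem, it suffices to show that they have
empty interior. Suppose that $\mathcal{B}_j$ contains a non-empty open set $G$.
Take $P\in G$, cluster values $v_1,\dots,v_{2j}$ of $G$ at $P$, and $\delta>0$
such that their mutual distances exceed $4\delta$. Choose $n\geq j$ with
$\PP_P(r_n>\delta)<1/(2j)$. The events $\{|T_n-v_i|\leq2\delta\}$ are disjoint. So,
for some $i$, the event
\[
  E=\{|T_n-v_i|\leq2\delta\}\cup\{r_n>\delta\}
\]
has probability less than $1/j$ under $P$, and hence on a $\tau$-neighborhood of
$P$. This neighborhood contains a $Q\in G$ with $|\theta(Q)-v_i|<\delta$. Then
$\{\theta(Q)\in C_n\}\subset E$, which contradicts $Q\in\mathcal{B}_j$.
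\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rates}]
Fix $P$ and let $\Delta_n$ be the maximum of
$|\hat e(S_m^{(b)})-e_P(S_m^{(b)})|$ over $m\leq M_n$ and $b\leq B_m$. In case
(A), the triangle inequality gives $\Delta_n\leq e_P(\hat S)$. In case (B),
condition on the first $N$ observations and apply Hoeffding's inequality to the
at most $n^2$ predictors involved. This gives $\Delta_n\leq e_P(\hat S)+2n^{-1/3}$
with probability tending to one. By (\ref{def-M}) and monotonicity of
$\varepsilon_m$, for every $\eta>0$ and with probability tending to one,
\begin{equation}\label{delta-small}
  \Delta_n\;\leq\;\eta\,\varepsilon_m\qquad\forall\,m\leq M_n\,.
\end{equation}

Let $F_{n,m}(c)$ be the fraction of the blocks with
$e_P(S_m^{(b)})\leq c\,\varepsilon_m$. It is an average of
$B_m\geq\sqrt n/2-2$ i.i.d.\ indicators. For $c=c_{P,\alpha}$, their mean is at
least $1-\alpha$. By Hoeffding's inequality, the probability that
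$F_{n,m}(c_{P,\alpha})<1-\alpha-n^{-1/5}$ for some $m\leq M_n$ is at most
\[
  \sqrt n\,\exp\big(-(\sqrt n-4)\,n^{-2/5}\big)\;\longrightarrow\;0\,.
\]
Together with (\ref{delta-small}), this gives $\hat c_n\leq c_{P,\alpha}+\eta$ with
probability tending to one.

If $0\leq c<c_{P,\alpha}$, there is a fixed $m$ with
$\PP_P(e_P(S_m)\leq c\,\varepsilon_m)<1-\alpha$. By the law of large numbers,
$F_{n,m}(c)<1-\alpha-n^{-1/5}$ with probability tending to one. Since $m\leq M_n$
for large $n$, (\ref{delta-small}) then implies $\hat c_n\geq c-\eta$. Hence
$\hat c_n\rightarrow c_{P,\alpha}$ in probability. Finally,
\[
  \PP_P\big(e_P(S_n)>(\hat c_n+\eta)\varepsilon_n\big)\;\leq\;
  \alpha+\PP_P\big(\hat c_n+\eta<c_{P,\alpha}\big)\,,
\]
and the last term tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-regularized}]
Prop.\ \ref{prop-topology}(iii) applies with the product of the given measure on
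$\X$ and the counting measure on $\Y$. The set of all probability measures on
$\X\times\Y$ is weakly compact. So it suffices to show that
$P\mapsto(\freg,m_P)$ is weakly continuous and injective on this set, since it
is then a homeomorphism onto its image.

With $h_P(x,y)=L'(y,\freg(x))$, the first-order condition for $\freg$ is
\begin{equation}\label{first-order}
  2\lambda_0\freg+\int h_P\Phi\,dP\;=\;0\,.
\end{equation}
Hence the gradient of the regularized $Q$-risk at $\freg$ is
$\int h_P\Phi\,d(Q-P)$, and strong convexity gives the standard bound
\[
  2\lambda_0\|f_{Q,\lambda_0}-\freg\|_H\;\leq\;
  \Big\|\int h_P\Phi\,d(Q-P)\Big\|_H\,.
\]
The square of the right-hand side is the integral of the continuous function
$h_P(x,y)h_P(x',y')k(x,x')$ with respect to $(Q-P)\otimes(Q-P)$. It tends to zero
if $Q\rightarrow P$ weakly. Replacing $h_P$ by $1$ shows that $m_P$ is continuous,
too.

If $m_P=m_Q$, then $P_\X=Q_\X$ by universality. If also
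$\freg=f_{Q,\lambda_0}=:f$, then (\ref{first-order}) gives
\[
  \int\big(P(1|x)-Q(1|x)\big)\big(L'(1,f(x))-L'(-1,f(x))\big)\,
  \Phi(x)\,P_\X(dx)\;=\;0\,.
\]
By universality, the product of the two brackets vanishes $P_\X$-almost surely.
The second bracket has no zero, so $P=Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-unregularized}]
Clipping to $[-1,1]$ does not increase the risk and bounds the loss by $4$. So,
for a clipped predictor computed from the first $N=\lfloor n/2\rfloor$
observations, the average loss $\hat{\mathcal{R}}_n$ on the remaining ones is
within $n^{-1/3}$ of its risk with probability tending to one.

Under (i), apply this to the clipped version of $S_N$. The interval with center
$\hat{\mathcal{R}}_n$ and radius $U_N+n^{-1/3}$ shrinks and has an asymptotic level
above $1/2$ for $\Bayes$. Theorem \ref{thm-char} gives (iii).

Under (iii), take $T_n$ and $r_n$ for $\Bayes$ from Theorem \ref{thm-char}(b),
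compute $\hat{\mathcal{R}}_n$ for $\hat f_n$, and put
$U_n=|\hat{\mathcal{R}}_n-T_n|+r_n+n^{-1/3}$. Then
$\Risk(\hat f_n)-\Bayes\leq U_n$ with probability tending to one. Both
$\hat{\mathcal{R}}_n$ and $T_n$ converge to $\Bayes$ in probability, so
$U_n\rightarrow0$. This proves (ii), which implies (i).
\end{proof}

\end{document}
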